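\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\textbf{Proof:}\ }
\newcommand{\done}{\ \ $\blacksquare$\medskip}
\title{\LARGE\bf The Optimal Robust $\mathcal L_2$ Filtering Level with Noise-Free Sensors Is Not Computable within Any Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LMI design of a robust $H_\infty$ filter gives an upper bound on the optimal attenuation level, meaning the best level over all causal, possibly nonlinear, filters. We consider the uncertain systems of Abbaszadeh and Marquez, in which one norm-bounded time-varying matrix enters the state and output equations with different right factors. When noise-free sensors are allowed, no algorithm approximates the optimal level within any constant factor. This holds for linear plants of one fixed dimension, with rational entries, for which their LMIs are feasible. It holds even on the time interval $[0,1]$. Hence the level guaranteed by any terminating design method is unboundedly conservative. In contrast, if every sensor has its own noise, the optimal level of a rational linear plant with feasible LMIs can be computed to any accuracy. It follows that the sensor accuracy and the filter gain needed to approach the noise-free optimum admit no computable bound.
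\end{abstract}

\emph{Keywords:} Uncertain Systems, Robust $H_\infty$ Filtering, Conservatism of LMIs, Undecidability

\section{Introduction}

For a known linear plant, the best $\mathcal L_2$ gain from disturbance to estimation error is determined, under standard assumptions, by a Riccati equation \cite{NK}. For plants with time-varying parametric uncertainty, designs rest on sufficient conditions. De Souza, Xie and Wang \cite{dSXW} gave conditions of Riccati type. Later work uses linear matrix inequalities (LMIs), with richer multipliers for the uncertainty \cite{SK,BB} or finer descriptions of the nonlinearity \cite{ZB}.

Abbaszadeh and Marquez \cite{AM} treat Lipschitz systems with uncertainties $\Delta A=M_1F(t)N_1$ and $\Delta C=M_2F(t)N_2$. Their LMIs need no regularity assumption on the sensor noise, and they trade the admissible Lipschitz constant against the attenuation level along a Pareto curve. One would like to improve such a design until it is provably within a constant factor of the optimum. Guarantees of this kind exist for other LMI relaxations, such as the factor $\pi/2$ for quadratic stability of interval matrices \cite{BN}.

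In this article we show that no such improvement exists, whatever running time is allowed. The plants below are linear, have rational entries and satisfy the LMIs of \cite{AM}. The optimum is taken over all causal filters.
\begin{itemize}
\item (Lower bound) Allow noise-free sensors and $N_1\neq N_2$. For every $K\geq2$, no algorithm distinguishes plants with optimal level at most $1$ from plants with optimal level at least $K$. The dimensions do not depend on $K$, and the horizon may be $[0,1]$ or $[0,\infty)$.
\item (Robustness) In our examples, whenever level $1$ is attainable, it is attained by a Lipschitz sampled-data filter. This filter tolerates a sufficiently small Lipschitz nonlinearity and sufficiently small sensor noise.
\item (Converse) If every sensor has its own noise, the optimal level is computable to any accuracy.
\end{itemize}

The closest earlier results concern asymptotic behaviour; see \cite{BTs} for a survey. Boundedness of matrix products is undecidable \cite{BT}. So are uniform stability of continuous-time switched linear systems \cite{SW} and Lyapunov stability of polynomial vector fields \cite{Ko}. These are exact decision problems, and the growth rates underlying \cite{BT,SW} can still be approximated to any accuracy. Approximation is known to be impossible for the lower spectral radius \cite{TB} and for infinite-horizon partially observed Markov decision problems \cite{MHC}. We know of no earlier result of this kind for robust $H_\infty$ filtering. Our plants are quadratically stable with any prescribed decay rate, and the obstruction occurs in bounded time.

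The proof uses two known devices: the encoding of Post's correspondence problem by $3\times3$ matrices \cite{Pa,Du}, and the compression of infinitely many computation steps into finite time \cite{AsM}. The new step is to make a linear plant enforce such a computation. Because the same $F(t)$ multiplies both $N_1x$ and $N_2x$, two trajectories with equal outputs must satisfy differential equations whose coefficients we can program.

Section 2 states the problem. Section 3 gives the main theorem and constructs the plants. Section 4 bounds their attenuation levels and completes the proof. Section 5 treats noisy sensors.

\section{Problem Statement}

The systems of \cite{AM} have the form
\begin{equation}\label{sys}
(\Sigma):\qquad
\begin{aligned}
\dot x&=(A+M_1F(t)N_1)x+\Phi(x,u)+Bw,\\
y&=(C+M_2F(t)N_2)x+Dw,\qquad z=Hx.
\end{aligned}
\end{equation}
Here $w\in\mathcal L_2$, the unknown matrix $F$ is measurable with $F^TF\le I$, and $\Phi$ is Lipschitz in $x$ with $\Phi(0,u)=0$. A \emph{plant} is the list of constant matrices in \eqref{sys}. It is \emph{rational} if all their entries are. Unless stated otherwise, $\Phi=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L_2$ norm on the interval under consideration. The letter $c$ denotes positive constants which may change from line to line.

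\subsection{Optimal Attenuation Level}

A \emph{filter} is any causal map $y\mapsto\hat z$ between locally square integrable signals. It has \emph{level $\mu$ on the horizon} $T\in(0,\infty]$ if
\[
\|z-\hat z\|_{[0,T]}\le\mu\|w\|_{[0,T]}\qquad\text{for $x(0)=0$ and all $w$, $F$.}
\]
The default horizon is $\infty$. The infimum of these levels over all filters is denoted by $\mu_T$. By causality, $\mu_T$ is nondecreasing in $T$. A filter has \emph{incremental gain} at most $\Lambda$ if $\|\hat z-\hat z'\|\le\Lambda\|y-y'\|$ for all inputs $y,y'$.

A pair $(\gamma,\mu)$ with $\gamma\ge0$ is \emph{achievable} if, for every $\Phi$ with Lipschitz constant at most $\gamma$, some filter has level $\mu$. That filter may use $\Phi$ and $u$. The Pareto optimization of \cite{AM} returns achievable pairs, with $\hat z=H\hat x$.

\subsection{Admissible Plants and Perturbed Trajectories}

We call a plant \emph{admissible} with decay rate $\beta>0$ if the LMI of \cite[Theorem 1]{AM} is feasible for some $\gamma,\mu>0$. By Schur complements, this means that there are $P_1,P_2>0$ and $G$ with
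\begin{gather}
A^TP_1+P_1A+2\beta P_1-GC-C^TG^T+H^TH+P_1(I+M_1M_1^T)P_1+GM_2M_2^TG^T<0,\label{lmi1}\\
A^TP_2+P_2A+2N_1^TN_1+N_2^TN_2+P_2(I+M_1M_1^T)P_2<0.\label{lmi2}
\end{gather}
Since $2x^TP_2M_1FN_1x\le|M_1^TP_2x|^2+|N_1x|^2$, an admissible plant is quadratically stable.

An \emph{$\varepsilon$-trajectory} is a quadruple $(x,y,w,F)$, with $F^TF\le I$, that satisfies
\begin{equation}\label{pert}
\begin{gathered}
\dot x=(A+M_1FN_1)x+Bw+\varphi,\qquad y=(C+M_2FN_2)x+Dw+\nu,\\
|\varphi(t)|,\ |\nu(t)|\le\varepsilon(|x(t)|+|w(t)|)
\end{gathered}
\end{equation}
for some measurable $\varphi,\nu$. This covers any $\Phi$ with Lipschitz constant at most $\varepsilon$, known or not, as well as small errors in $A,B,C,D$. A \emph{trajectory} is a $0$-trajectory.

\section{A Limit on $H_\infty$ Filter Synthesis}

We first recall the undecidable problem used in the proof. Fix a deterministic one-tape Turing machine $\mathcal M$ whose halting problem is undecidable, and let $\iota$ range over its inputs. The following lemma is known in substance \cite{Ru,Du}.

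\stmt{Lemma 1.}\emph{There are invertible rational $3\times3$ matrices $W_1,\dots,W_k$ and a computable family of nonzero vectors $v_\iota\in\mathbb Q^3$ with the following property. The machine $\mathcal M$ runs forever on $\iota$ if and only if, for some sequence $\sigma_1,\sigma_2,\dots$ in $\{1,\dots,k\}$,
\[
\xi_j:=W_{\sigma_j}\cdots W_{\sigma_1}v_\iota\longrightarrow0 .
\]
Every such sequence satisfies $|\xi_j|\le2^{-j}$ for $j\ge0$.}

\pf Take the standard reduction to the modified Post correspondence problem \cite[Section 8.5]{HU}, and omit the pairs that finish a match after acceptance. This gives pairs of nonempty words $(\mathsf g_\sigma,\mathsf h_\sigma)$, $0\le\sigma\le k$, of which only pair $0$ depends on $\iota$. A match starting with pair $0$ must spell out the successive configurations of $\mathcal M$. Thus $\mathcal M$ runs forever if and only if
\begin{equation}\label{pcp}
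\mathsf g_0\mathsf g_{\sigma_1}\mathsf g_{\sigma_2}\cdots=\mathsf h_0\mathsf h_{\sigma_1}\mathsf h_{\sigma_2}\cdots
\end{equation}
for some sequence in $\{1,\dots,k\}$.

Name the letters $1,\dots,d$, put $\lambda=1/(d+2)$, and give a word $d_1d_2\cdots$ the value $[d_1d_2\cdots]=\sum_i d_i\lambda^i$. Distinct infinite words have distinct values. With $|\mathsf g|$ denoting length, set
\[
W_\sigma=\begin{bmatrix}\lambda^{|\mathsf g_\sigma|}&0&0\\0&\lambda^{|\mathsf h_\sigma|}&0\\ [\mathsf g_\sigma]&-[\mathsf h_\sigma]&1\end{bmatrix},
\qquad v_\iota=W_0\begin{bmatrix}1\\1\\0\end{bmatrix}.
\]
Then $\xi_j=(\lambda^{|\mathsf g|},\lambda^{|\mathsf h|},[\mathsf g]-[\mathsf h])^T$, where $\mathsf g,\mathsf h$ consist of the first $j+1$ words on the two sides of \eqref{pcp}. So $\xi_j\to0$ exactly when \eqref{pcp} holds. In that case each entry of $\xi_j$ has modulus at most $\lambda^{j+1}$.\done

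\stmt{Theorem 1.}\emph{There are fixed matrix dimensions for which the following holds. For every integer $K\ge2$ and every $\beta>0$ there is a computable family of rational plants $\Sigma_\iota$ of these dimensions, with $D=0$, with $F$ a single column and with $z$ scalar. The plants differ only in three entries of $C$, and:
\begin{enumerate}
\item[(i)] Every $\Sigma_\iota$ is admissible with decay rate $\beta$.
\item[(ii)] If $\mathcal M$ runs forever on $\iota$, then $\mu_\infty\ge\mu_1\ge K$.
\item[(iii)] If $\mathcal M$ halts on $\iota$, then $\mu_1\le\mu_\infty\le1$. Moreover, there are $\varepsilon>0$ and a sampled-data filter of finite incremental gain such that $\|z-\hat z\|\le\|w\|$ along every $\varepsilon$-trajectory with $x(0)=0$. Along $\varepsilon$-trajectories with $w=0$ and arbitrary $x(0)$, its error is $O(e^{-\beta t})$.
\end{enumerate}}

\stmt{Corollary 1.}\emph{Consider the admissible rational plants of these dimensions, and let $K\ge2$ be an integer.
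\begin{enumerate}
\item[(a)] No algorithm returns, for each plant, a rational number in $[\mu_\infty/K,K\mu_\infty]$. The same holds for $\mu_1$.
\item[(b)] Suppose an algorithm returns an achievable rational pair $(\gamma,\mu)$ for each plant, where $\gamma=0$ is allowed. Then on some plant it returns $\mu\ge K$, although $(\gamma',1)$ is achievable for some $\gamma'>0$.
\end{enumerate}}

\pf For (a), apply Theorem 1 with $K^2+1$ in place of $K$. The returned number would be at most $K$ exactly when $\mathcal M$ halts. In (b), the algorithm returns $\mu\ge K$ on $\Sigma_\iota$ whenever $\mathcal M$ runs forever. Since it cannot decide halting, it also does so for some halting $\iota$. Now use (iii).\done

The rest of this section constructs the plants. Throughout, $\eta\in(0,1/10]$ is rational.

\subsection{Networks and Their Realization}

A \emph{network} is a finite list of scalar signals $s=(s_0,s_1,\dots)$, with $s_0$ also written $\zeta$, together with finitely many relations of three types. The table lists the types, and also the plant states and outputs that will realize them.
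\begin{center}
\begin{tabular}{llll}
\hline
Type&Relation&New state&New outputs\\ \hline
(L)&$\ell(s)=0$&none&$\ell(s)$\\
(D)&$\dot s_i=s_j$&$\dot g=-g+s_i+s_j$&$g-s_i$\\
(M)&$s_i=f_lq_1,\ \ s_j=f_lq_2$&$\dot g=-g+s_i-F_lq_1$&$g,\ \ s_j-F_lq_2$\\ \hline
\end{tabular}
\end{center}
Here $\ell$ is a rational linear form, $q=(q_1,q_2)$ is a given continuous signal, and each (M) relation has its own index $l$. A \emph{solution for $q$} is a pair $(s,f)$, with $s$ locally absolutely continuous and $f$ bounded and measurable, that satisfies the relations almost everywhere. By continuity, (L) and (D) then hold everywhere, and $s_i\in C^1$ in (D). Likewise (M) gives $q_1s_j=q_2s_i$ everywhere.

The \emph{plant of the network} has the states
\begin{equation}\label{plant}
\dot q=(J-\eta I)q+\eta w_q,\qquad \dot\zeta=-\eta\zeta+\eta w_0,\qquad \dot s_i=-s_i+w_i\quad(i\ge1),
\end{equation}
where $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, together with the states $g$ in the table. Its outputs are $q$ and the outputs in the table, and $z=\zeta$. This is a system \eqref{sys} with $F=(F_l)$ a column, $N_1x=q_1$, $N_2x=q_2$ and $D=0$. For use in Section 5, we append to $w$ one idle component per output, with zero columns in $B$ and $D$.

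Two facts follow directly from the table.
\begin{enumerate}
\item[(R1)] If two trajectories, with arbitrary initial states, have the same output on an interval, then they share $q$, and $(s-s',F-F')$ is a solution for $q$ there.
\item[(R2)] Let $(s,f)$ be a solution for $q$ on $[0,T]$, with $|f|\le1$ and with $q,s$ Lipschitz and zero at $t=0$. Then $(q,\pm s)$ and $F=\pm f$ extend to two trajectories with $x(0)=0$ and the same output.
\end{enumerate}
In (R2) one takes $g=\pm s_i$ for (D) and $g=0$ for (M), and reads the disturbances from \eqref{plant}.

The matrix $A$ is block triangular and Hurwitz. The matrix $M_1$ feeds only the states $g$, which do not influence $q$ or $\zeta$. So the transfer matrix from the input channel $M_1$ to $(Hx,N_1x,N_2x)$ is zero. By the strict bounded real lemma there is $P_0>0$ with
\begin{equation}\label{brl}
A^TP_0+P_0A+P_0M_1M_1^TP_0+H^TH+2N_1^TN_1+N_2^TN_2<0 .
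\end{equation}

\subsection{The Test Network}

Where $q_1\ne0$, put $\rho=q_2/q_1$. An (M) relation then multiplies a signal by $\rho$. Writing $\partial=d/dt$, we can also multiply a scalar signal $s$ by derivatives of $\rho$:
\begin{equation}\label{comm}
\dot\rho\,s=\partial(\rho s)-\rho\,\partial s,\qquad
\ddot\rho\,s=\partial^2(\rho s)-2\partial(\rho\,\partial s)+\rho\,\partial^2s .
\end{equation}
The right-hand sides are built from (L), (D) and (M), with a new signal for each intermediate result. Applying one factor at a time, a network can thus multiply a signal by any rational polynomial in $\rho,\dot\rho,\ddot\rho$. On an interval where $\rho\in C^2$, every solution gives these signals their intended values, because the (D) relations force the differentiability needed in \eqref{comm}.

Let $\mathcal I=\{-1,1,\dots,k\}$ and $W_{-1}=I$. Define the following polynomials in $\rho,\dot\rho,\ddot\rho$:
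\[
p=\frac{\dot\rho-1-\rho^2}{\eta},\qquad
Q_\sigma=(1-\rho)^{10}\dot p^{\,5}-\sigma p^4(1-p)^4\quad(\sigma\in\mathcal I),\qquad Q=\prod_{\sigma\in\mathcal I}Q_\sigma .
\]
The unforced oscillator in \eqref{plant} has $p=0$, so $p$ records the action of the disturbance on its phase.

The \emph{core} of the network has $\mathbb R^3$-valued \emph{primary} signals $a,b,a^\circ,b^\circ$ and $\psi_\sigma$, $\sigma\in\mathcal I$. It imposes
\begin{gather}
Qa=Qb=0,\qquad Q_\sigma\psi_\sigma=0\quad(\sigma\in\mathcal I),\label{e1}\\
(1+\rho)^2\dot a-a=-p(1-p)\sum_\sigma\psi_\sigma,\qquad
(1+\rho)^2\dot b-b=p(1-p)\sum_\sigma W_\sigma\psi_\sigma,\label{e2}\\
a=(1-\rho)(1-p)a^\circ,\qquad b=(1-\rho)p\,b^\circ .\label{e3}
\end{gather}
The core also contains $pa$, the second derivatives of $a,b,\rho a,\rho b$, and all intermediate signals. By \eqref{comm}, it has the following property.
\begin{enumerate}
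\item[(P)] The intended value of each core signal is a linear combination of the primary signals and their first two derivatives, with coefficients polynomial in $\rho,\dots,\rho^{(4)}$.
\end{enumerate}
The signal $\zeta$ is not in the core. It is attached by the conditions
\begin{gather}
\text{each component of $a-\kappa\zeta v_\iota$ and of $pa$ has the form $f_lq_2$},\label{e4}\\
\zeta=f_1q_1+f_2q_2 .\label{e5}
\end{gather}
The rational number $\kappa>0$ is chosen in Lemma 3. Each of the eight multipliers in \eqref{e4}--\eqref{e5} belongs to a new (M) relation with two new signals, and the equalities are (L) relations. Thus (D) relations involve only core signals. The input $\iota$ enters only through three entries of $C$, and $\eta,\kappa$ affect only coefficients, not dimensions.

The signals $a$ and $b$ act as two registers. A rise of $p$ from $0$ to $1$ empties $a$ into $b$ and applies a matrix $W_\sigma$, selected by the speed of the rise. A fall of $p$ moves the result back. The registers hold a multiple of $v_\iota$ at $\rho=0$ and must be empty at $\rho=1$.

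\stmt{Lemma 2.}\emph{Suppose that $\mathcal M$ halts on $\iota$. Let $q_1\ne0$ on $[t_0,t_1]$, with $\rho(t_0)=0$, $\rho(t_1)=1$ and $0\le\rho<1$ on $[t_0,t_1)$. Then every solution for $q$ has $\zeta(t_0)=0$.}

\pf Assume $\zeta(t_0)\ne0$. By \eqref{e4}, $a(t_0)=\kappa\zeta(t_0)v_\iota\ne0$. Near a time where $(a,b)\ne0$, the function $\rho$ is a quotient of two $C^2$ signals with nonzero denominator. So there $\rho\in C^2$, $p\in C^1$, and \eqref{e1}--\eqref{e3} hold in the classical sense. In particular \eqref{e3} rules out $(a,b)(t_1)\neq0$. Let $t_*\le t_1$ be the first zero of $(a,b)$, and work on $[t_0,t_*)$. By \eqref{e4}, $p(t_0)=0$.

Put $E(t)=\exp\int_{t_0}^t(1+\rho)^{-2}$ and $(\tilde a,\tilde b)=(a,b)/(\kappa\zeta(t_0)E)$. This pair starts at $(v_\iota,0)$ and tends to zero as $t\to t_*$. By \eqref{e3}, $\tilde b=0$ when $p=0$, and $\tilde a=0$ when $p=1$. Since $(1+\rho)^2\dot a-a=(1+\rho)^2E\,\partial(a/E)$, and likewise for $b$, \eqref{e2} shows that the pair has zero derivative whenever $p\in\{0,1\}$.

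Consider a component interval of the open set where $p\notin\{0,1\}$. By \eqref{e1}, the continuous function
\[
\frac{(1-\rho)^{10}\dot p^{\,5}}{p^4(1-p)^4}
\]
takes values in $\mathcal I$ there, so it is a constant $\sigma$. Hence $\dot p$ has the sign of $\sigma$, and $\psi_{\sigma'}=0$ for $\sigma'\ne\sigma$. By \eqref{e2},
\begin{equation}\label{cons}
W_\sigma\tilde a+\tilde b\quad\text{is constant on the component.}
\end{equation}
Call the component a \emph{stroke} if it ends before $t_*$. By strict monotonicity there are two kinds of stroke. Either $p$ rises from $0$ to $1$, $\sigma\ge1$, and $(\xi,0)$ becomes $(0,W_\sigma\xi)$. Or $p$ falls from $1$ to $0$, $\sigma=-1$, and $(0,\xi)$ becomes $(\xi,0)$. By uniform continuity of $p$ on compact intervals, strokes can accumulate only at $t_*$. Between consecutive strokes $p,\tilde a,\tilde b$ are constant, so the two kinds alternate.

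If there are infinitely many strokes, the labels of the rising ones satisfy $W_{\sigma_j}\cdots W_{\sigma_1}v_\iota\to0$. This contradicts Lemma 1. If there are finitely many, they leave the pair at $(\xi,0)$ or $(0,\xi)$ with $\xi\ne0$, since the $W_\sigma$ are invertible. The pair then stays constant until $t_*$, or until a last component begins, which ends at $t_*$. On that component the constant in \eqref{cons} is nonzero. Both cases contradict $(\tilde a,\tilde b)\to0$.\done

\stmt{Lemma 3.}\emph{For each $\eta$ there is a rational $\kappa>0$ with the following property. Whenever $\mathcal M$ runs forever on $\iota$, there are a Lipschitz function $\theta$ on $[0,\infty)$ and a solution $(s,f)$ for $q=(\cos\theta,\sin\theta)$ such that
\[
\theta(0)=\pi/4,\qquad 1\le\dot\theta\le1+\eta,\qquad \zeta=1/2,\qquad |s|,\ |\dot s|,\ |f|\le1
\]
almost everywhere. On the intervals where $|q_2|>|q_1|$, the core signals vanish and $\dot\theta=1$.}

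\pf Constants in this proof may depend on $\eta$, but not on $\iota$ or $\kappa$. Take $\sigma_j$ and $\xi_j$ from Lemma 1.

\emph{The phase.} For $\sigma\in\mathcal I$, the equation $U'=\sigma^{1/5}(U(1-U))^{4/5}$ has a strictly monotone solution running between $0$ and $1$. We call it the stroke with label $\sigma$. It lasts $|\sigma|^{-1/5}L$, where $L=\int_0^1(U(1-U))^{-4/5}dU<\infty$. Near $U=0$, the function $V=U^{1/5}$ solves the regular equation $V'=\frac15\sigma^{1/5}(1-V^5)^{4/5}$, and the situation near $U=1$ is symmetric. So a stroke is smooth up to its endpoints, where its first four derivatives vanish.

Define $U(\tau)=0$ for $\tau\le1$, followed by the strokes with labels $\sigma_1,-1,\sigma_2,-1,\dots$. Then $U\in C^4(\mathbb R)$, with derivatives up to order four bounded by $c$. Solve
\[
\dot\rho=1+\rho^2+\eta U(\tau),\qquad\dot\tau=(1-\rho)^{-2},\qquad\rho(0)=\tau(0)=0
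\]
in both time directions while $|\rho|<1$. Since $1\le\dot\rho\le3$, this \emph{passage} from $\rho=-1$ to $\rho=1$ takes finite time, and
\begin{equation}\label{tau}
\frac{\rho}{3(1-\rho)}\le\tau\le\frac{\rho}{1-\rho}\qquad(\rho\ge0).
\end{equation}
We have $\rho\in C^5$, with derivatives up to order five bounded by $c(1-\rho)^{-c}$. Also $p=U(\tau)$, so $p=0$ for $\rho\le1/2$. During a stroke with label $\sigma$ we have $Q_\sigma=0$, and before the first stroke all $Q_\sigma$ vanish.

\emph{The core.} Fix a smooth function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Let $E=\exp\int_0^t(1+\rho)^{-2}$. Before the first stroke set $a=\frac\kappa2Ev_\iota$, $b=0$ and all $\psi_\sigma=0$. During a stroke with label $\sigma$ set
\[
a=\frac\kappa2E\,(1-\chi(p))\,\xi,\qquad b=\frac\kappa2E\,\chi(p)\,W_\sigma\xi,\qquad
\psi_\sigma=\frac\kappa2(1+\rho)^2E\,\frac{\chi'(p)\dot p}{p(1-p)}\,\xi,
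\]
and let the other $\psi_{\sigma'}$ vanish. Here $\xi=\xi_{j-1}$ on the $j$th rising stroke and $\xi=\xi_j$ on the $j$th falling stroke. Define $a^\circ,b^\circ$ by \eqref{e3}, using the smooth functions $(1-\chi(p))/(1-p)$ and $\chi(p)/p$. Near each junction of two strokes the formulas on the two sides coincide. So the primary signals are $C^3$, and substitution verifies \eqref{e1}--\eqref{e3}.

By (P), each core signal and its derivative are bounded by $c\kappa(1-\rho^2)^{-c}E|\xi|$, where $\xi=v_\iota$ before the first stroke. For $\rho\le0$, the bound $\dot\rho\le3$ gives $E\le c\,e^{-1/(3(1+\rho))}$. For $\rho\ge0$ we have $E\le e$. During the $j$th pair of strokes, $\tau\le1+2Lj$ and $|\xi|\le2^{1-j}$, so \eqref{tau} gives $|\xi|\le c\,e^{-1/(c(1-\rho))}$. Therefore the core signals and their derivatives are bounded by $c\kappa$ and tend to zero at both ends of the passage.

Now start $\theta$ at $\pi/4$. While $|q_2|\ge|q_1|$, let it advance at unit speed, with all core signals zero. While $|q_2|<|q_1|$, let $\tan\theta$ and the core follow a time shift of the passage. There $\dot\theta=1+\eta p/(1+\rho^2)\in[1,1+\eta]$. For each (M) relation of the core, take $f_l=s_i/q_1$ during passages and $f_l=0$ otherwise. All core relations then hold, with $|f_l|\le c\kappa$.

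\emph{The remaining signals.} Put $\zeta=1/2$. For $|\rho|\le1/2$, in the time variable of the passage, we have $q_2=\pm\sin t$, $pa=0$ and $a-\kappa\zeta v_\iota=\frac\kappa2(E-1)v_\iota$. Here $E$ is smooth and $E(0)=1$. At all other times $q_2$ is bounded away from zero. So \eqref{e4} holds with multipliers whose size and Lipschitz constant are at most $c\kappa$.

For \eqref{e5} take $(f_1,f_2)=q/2$. The four associated signals $q_iq_j/2$ form a vector of norm $1/2$, whose derivative has norm $\dot\theta/\sqrt2<0.8$. Altogether
\[
|s|^2\le\tfrac12+c\kappa^2,\qquad|\dot s|^2\le0.64+c\kappa^2,\qquad|f|^2\le\tfrac14+c\kappa^2 .
\]
It remains to choose $\kappa$ small.\done

\section{Attenuation Levels of the Test Plants}

In this section we study the plant of the test network, with $\kappa$ as in Lemma 3. We first bound the level of every filter from below when $\mathcal M$ runs forever. We then construct a robust filter when $\mathcal M$ halts.

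\subsection{Indistinguishable Trajectories}

\stmt{Proposition 1.}\emph{If $\mathcal M$ runs forever on $\iota$, then $\mu_{1/\eta}\ge1/35$.}

\pf Take $q,s,f$ from Lemma 3. Let $r(t)$ be the amount of time in $[0,t]$ during which $|q_2|>|q_1|$. These intervals have length $\pi/2$, the first starts at $0$, and the gaps between them have length at most $\pi/2$. Hence $t/2\le r(t)\le t$.

The pair $(rs,f)$ is a solution for $rq$. Indeed, (L) and (M) are homogeneous, and (D) is preserved because $\dot r s_i=0$ for every core signal. By (R2) we obtain two trajectories with $x(0)=0$, the same output, and $z=\pm r/2$. Their disturbances are
\begin{gather*}
w_q=\Big(\frac{\dot r}\eta+r\Big)q+r\,\frac{\dot\theta-1}{\eta}Jq,\qquad w_0=\pm\frac12\Big(\frac{\dot r}\eta+r\Big),\\
w_i=\pm(\dot rs_i+r\dot s_i+rs_i)\quad(i\geq1).
\end{gather*}
On $[0,1/\eta]$ these three groups have norms at most $3/\eta$, $1/\eta$ and $3/\eta$. So $\|w\|^2\le25/\eta^3$ on this interval, while $\|z\|^2\ge1/(48\eta^3)$. A filter produces the same estimate on both trajectories, so on one of them its error has norm at least $\|z\|$. Its level is therefore at least $1/\sqrt{1200}>1/35$.\done

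\subsection{A Robust Sampled-Data Filter}

\stmt{Proposition 2.}\emph{If $\mathcal M$ halts on $\iota$, there are $\varepsilon>0$ and a sampled-data filter of finite incremental gain such that $\|z-\hat z\|\le92\eta\|w\|$ along every $\varepsilon$-trajectory with $x(0)=0$.}

\pf \emph{Step 1: exact data.} We claim that two trajectories on $[0,5]$, with arbitrary initial states and the same output, satisfy
\begin{equation}\label{exact}
|\zeta(5)-\zeta'(5)|\le25\eta(\|w\|+\|w'\|).
\end{equation}
By (R1) they share $q$, and their difference solves the network. By \eqref{plant},
\[
|e^{(\eta I-J)t}q(t)-q(0)|\le\delta:=\eta e^{1/2}\sqrt5\,\|w\|\le3.7\eta\|w\| .
\]
If $|q(0)|>2\delta$, then $q$ has a continuous argument $\theta$ with $\theta(5)-\theta(0)\ge5-\pi/6>5\pi/4$. So $\theta$ crosses an interval $[j\pi,j\pi+\pi/4]$ from below. Let $t_1$ be its first arrival at the upper end, and $t_0$ its last earlier visit to the lower end. Lemma 2 gives $\zeta(t_0)=\zeta'(t_0)$.

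If $|q(0)|\le2\delta$, we use \eqref{e5}. It gives $|\zeta-\zeta'|\le2(|q_1|+|q_2|)\le3|q|$ almost everywhere, and hence everywhere. So $|\zeta(0)-\zeta'(0)|\le6\delta$.

In both cases \eqref{plant} yields $|\zeta(5)-\zeta'(5)|\le6\delta+\eta\sqrt5\,\|w-w'\|$, which proves \eqref{exact}.

\emph{Step 2: perturbed and sampled data.} By \eqref{brl}, for all small $\varepsilon$ every $\varepsilon$-trajectory satisfies $\partial(x^TP_0x)\le-c^{-1}x^TP_0x+c|w|^2$. So there is $\alpha>0$, independent of small $\varepsilon$, with
\begin{equation}\label{alpha}
\alpha^2\sum_{j\ge0}|x(5j)|^2\le\|w\|_{[0,\infty)}^2\qquad\text{when }x(0)=0 .
\end{equation}
For an $\varepsilon$-trajectory on $[0,5]$ and an integer $m\geq1$, define its size and its samples by
\[
S=\big(\alpha^2|x(0)|^2+\|w\|^2\big)^{1/2},\qquad Y=\Big(\int_0^{5i/m}y\,dt\Big)_{i=1}^m .
\]
We claim that, for all large $m$, any two $(1/m)$-trajectories on $[0,5]$ satisfy
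\begin{equation}\label{rob}
|\zeta(5)-\zeta'(5)|\le26\eta(S+S')+m|Y-Y'| .
\end{equation}
Suppose this fails for infinitely many $m$. By Gronwall's inequality, size zero implies $x=0$. So by homogeneity we may normalize the violating pairs to $S+S'=1$. Then the states are uniformly bounded, and their derivatives and the outputs are bounded in $\mathcal L_2$. The failure of \eqref{rob} forces $|Y-Y'|\le c/m$.

Pass to a subsequence along which $x,x'$ converge uniformly, $w,w'$ converge weakly, and $F,F'$ converge weak-$*$. The constraint $F^TF\le I$ is convex and closed, so it is preserved. The perturbations in \eqref{pert} tend to zero in $\mathcal L_2$, and the products $FN_1x$, $FN_2x$ converge weakly to the products of the limits. Thus the limits are trajectories. Their outputs agree, because the primitives of $y-y'$ are equicontinuous and are at most $c/m$ on a grid of mesh $5/m$. The limits also satisfy $\|w\|+\|w'\|\le1$ and $|\zeta(5)-\zeta'(5)|\ge26\eta$. This contradicts \eqref{exact}.

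\emph{Step 3: the filter.} Fix such an $m$. Following McShane's extension formula \cite{Mc}, define
\[
\Theta(Y)=\inf\big\{\zeta'(5)+26\eta S'+m|Y-Y'|\big\},
\]
where the infimum runs over all $(1/m)$-trajectories on $[0,5]$. If $Y$ comes from such a trajectory, then $\Theta(Y)\le\zeta(5)+26\eta S$ by definition, and $\Theta(Y)\ge\zeta(5)-26\eta S$ by \eqref{rob}. In particular $\Theta(0)=0$, so $\Theta$ is finite and $m$-Lipschitz.

Let $Y_j$ and $S_j$ be the samples and the size on the window $[5j,5j+5]$, and put $S_{-1}=0$. Set $\hat z=0$ on $[0,5)$ and
\begin{equation}\label{filter}
\hat z(t)=e^{-\eta(t-5j)}\Theta(Y_{j-1}),\qquad 5j\le t<5j+5,\quad j\ge1 .
\end{equation}
This filter is causal and has finite incremental gain. For sufficiently small $\varepsilon\le1/m$, its error on window $j$ satisfies
\[
|z-\hat z|\le26\eta S_{j-1}+\eta\sqrt5\,S_j+c\varepsilon S_j\le26\eta S_{j-1}+3\eta S_j .
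\]
By \eqref{alpha}, $\sum_jS_j^2\le2\|w\|^2$. Hence $\|z-\hat z\|\le29\sqrt{10}\,\eta\|w\|\le92\eta\|w\|$.\done

\noindent\textbf{Proof of Theorem 1:} Take $\eta=1/(3500K)$ and multiply $B$ by $35K$. The two propositions then give the lower bound $K$ and the upper bound $0.92$. Next multiply $A$, $M_1$ and $B$ by an integer $\Omega\ge1/\eta$. This rescales time, leaves the levels unchanged, and shrinks the horizon $1/\eta$ to at most $1$. The conclusion about $\varepsilon$-trajectories survives both rescalings.

For the rescaled plant, put $P=P_0/\Omega$. The matrix
\begin{equation}\label{fin}
A^TP+PA+2\beta P+P(I+M_1M_1^T)P+H^TH+2N_1^TN_1+N_2^TN_2
\end{equation}
equals the left side of \eqref{brl} plus $2\beta P_0/\Omega+P_0^2/\Omega^2$. So it is negative definite for large $\Omega$. Then \eqref{lmi1}--\eqref{lmi2} hold with $P_1=P_2=P$ and $G=0$, which proves (i). Negativity of \eqref{fin} also shows that $x$ and $y$ are $O(e^{-\beta t})$ when $w=0$ and $\varepsilon$ is small. By \eqref{filter}, so is $\hat z$.

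The numbers $\eta,\kappa,\Omega$ do not depend on $\iota$. Hence, for fixed $K$ and $\beta$, the family is computable.\done

\stmt{Remark 1.} Parts (ii) and (iii) remain valid if the ball $|F|\le1$ is replaced by the box $\max_l|F_l|\le1$. The box contains the ball, and the proof of Proposition 2 uses only convexity, compactness, $|F_l|\le1$ and quadratic stability. For the last property, apply \eqref{brl} and \eqref{fin} with $M_1$ multiplied by $\sqrt{\dim F}$. So the optimal level is also inapproximable for time-varying polytopic uncertainty with noise-free sensors.

\stmt{Remark 2.} The (M) relations need $N_1\ne N_2$. Theorem 1 makes no claim about the subclass $N_1=N_2$, or about the optimum over linear filters. The fixed dimensions are large, and we have not tried to reduce them.

\section{Optimal Performance with Noisy Sensors}

We say that \emph{every sensor has its own noise} if there is a matrix $R$ with
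\begin{equation}\label{noise}
BR=0,\qquad DR=I .
\end{equation}
Then adding $Re$ to the disturbance adds the signal $e$ to the output and leaves the state unchanged. Under this assumption the conservatism can be made arbitrarily small.

\stmt{Theorem 2.}\emph{There is an algorithm with the following property. Given an admissible rational plant with $\Phi=0$ that satisfies \eqref{noise}, a horizon $T$ that is rational or infinite, and a rational $\delta>0$, it computes $\mu_T$ with error at most $\delta$.}

\pf A rational $R$ is found by linear algebra, and a rational solution $P_2>0$ of \eqref{lmi2} by enumeration. From $P_2$ we compute $c_0$ such that
\[
\dot x=(A+M_1FN_1)x+d,\quad x(t_0)=0\qquad\Longrightarrow\qquad\|x\|_{[t_0,t]}\le c_0\|d\|_{[t_0,t]} .
\]
The zero filter then gives a computable bound $\bar\mu$ on all $\mu_T$. All constants $c$ below are computable.

\emph{Step 1: reduction to a finite horizon.} We show that
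\begin{equation}\label{hor}
\mu_T\le\mu_\infty\le\mu_T+c/T ,
\end{equation}
with $c$ independent of $T$. We use a quadratic partition of unity, as in the IMS localization formula of spectral theory. Extend all signals by zero to $t<0$. For $j\ge-1$ let $I_j=[jT/2,jT/2+T]$. Let $\omega_j(t)=\sin(\pi(t-jT/2)/T)$ on $I_j$, and $\omega_j=0$ elsewhere. Then $\sum_j\omega_j^2=1$ for $t\ge0$.

Let $x_j$ solve the state equation on $I_j$ from the zero state, with the same $F$ and with disturbance $\omega_jw$. The difference $e_j=\omega_jx-x_j$ starts at zero and satisfies $\dot e_j=(A+M_1FN_1)e_j+\dot\omega_jx$. Hence $\sum_j\|e_j\|_{I_j}^2\le c\|w\|^2/T^2$. By \eqref{noise}, $\omega_jy$ is the output of a trajectory on $I_j$ with state $x_j$ and disturbance $\omega_jw+R(C+M_2FN_2)e_j$.

Take a filter of level $\mu\le\bar\mu+1$ on the horizon $T$, and apply it on $I_j$ to $\omega_jy$. Its estimate $\hat z_j$ satisfies
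\[
\|\omega_jz-\hat z_j\|_{I_j}\le\mu\|\omega_jw\|+c\|e_j\|_{I_j} .
\]
The estimate $\hat z=\sum_j\omega_j\hat z_j$ is causal, and $z-\hat z=\sum_j\omega_j(\omega_jz-\hat z_j)$. The Cauchy--Schwarz and Minkowski inequalities give $\|z-\hat z\|\le(\mu+c/T)\|w\|$. This proves \eqref{hor}.

\emph{Step 2: discretization.} Fix a rational $T$, on which $c$ may now depend, and let $h=T/m\le1$. Consider the model
\begin{equation}\label{euler}
\begin{gathered}
x_{i+1}=x_i+h\big((A+M_1F_iN_1)x_i+Bw_i\big),\qquad x_0=0,\\
y_i=(C+M_2F_iN_2)x_i+Dw_i,\qquad z_i=Hx_i,\qquad F_i^TF_i\le I\qquad(0\le i<m).
\end{gathered}
\end{equation}
Identify sequences with step functions on the cells $[ih,(i+1)h)$. Let $\mu_{T,m}$ be the optimal level of \eqref{euler} when $\hat z_i$ may depend on $y_0,\dots,y_{i-1}$.

Suppose that $F_i,w_i$ are the cell averages of the inputs of a continuous-time trajectory with $x(0)=0$. Since $\|\dot x\|\le c\|w\|$, the state varies by at most $c\sqrt h\|w\|$ on a cell. So each step of \eqref{euler} has local error at most $ch^{3/2}\|w\|$. The discrete Gronwall inequality gives
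\begin{equation}\label{disc}
|x_i-x(t)|\le c\sqrt h\,\|w\|\qquad\text{for }|t-ih|\le h .
\end{equation}

First take a trajectory of \eqref{euler}, and drive the continuous plant with its step inputs. By \eqref{disc} and \eqref{noise}, a change of at most $c\sqrt h\|w\|$ in the disturbance makes the continuous output equal to the step function $(y_i)$, without changing the state. Feed this function to a continuous filter. Let $\hat z_0=0$, and for $i\ge1$ let $\hat z_i$ be the average of the filter's estimate over cell $i-1$. With \eqref{disc} and $\mu_T\le\bar\mu$, this shows that $\mu_{T,m}\le\mu_T+c\sqrt h$.

Conversely, take a continuous trajectory. By \eqref{disc} and \eqref{noise}, the cell averages of $y$ are outputs of \eqref{euler}, with the same states $x_i$, for a disturbance of norm at most $(1+c\sqrt h)\|w\|$. Apply a discrete filter to these averages and hold $\hat z_i$ on cell $i$. This is causal and gives $\mu_T\le(1+c\sqrt h)\mu_{T,m}+c\sqrt h$. Together, the two bounds yield
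\begin{equation}\label{gap}
|\mu_T-\mu_{T,m}|\le c\sqrt h .
\end{equation}

\emph{Step 3: the finite game.} A filter for \eqref{euler} with rational level $\mu$ exists if and only if
\begin{multline*}
\exists\hat z_0\,\forall y_0\,\exists\hat z_1\,\forall y_1\cdots\exists\hat z_{m-1}\,\forall y_{m-1}\,\forall(F_i,w_i,x_i,z_i)_i:\\
\eqref{euler}\ \Longrightarrow\ \sum_i|z_i-\hat z_i|^2\le\mu^2\sum_i|w_i|^2 .
\end{multline*}
This is a first-order sentence over the ordered field of real numbers with rational coefficients. By Tarski's theorem \cite{Ta}, the truth of such sentences is decidable. So bisection computes $\mu_{T,m}$ to any accuracy, and \eqref{hor} and \eqref{gap} finish the proof.\done

The size of the observer gain is proposed in \cite{AM} as a third criterion, because it governs the amplification of sensor noise. The two theorems show that the analogous trade-off for general filters has no computable bound. Let $\Sigma_\iota^\varepsilon$ be the plant of Theorem 1 with $\varepsilon$ times the idle components of $w$ added to the outputs. It is admissible and satisfies \eqref{noise}. If $\mathcal M$ halts on $\iota$, its optimal level is at most $1$ for all small $\varepsilon>0$, by Theorem 1(iii).

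\stmt{Corollary 2.}\emph{Let $K\ge4$, and let $\iota\mapsto\Lambda_\iota$ be any computable function with positive integer values. Then there is an input $\iota$ on which $\mathcal M$ halts such that:
\begin{enumerate}
\item[(a)] with $\varepsilon=1/\Lambda_\iota$, the optimal level of $\Sigma_\iota^\varepsilon$ is at least $K-1$;
\item[(b)] every filter for $\Sigma_\iota$ with incremental gain at most $\Lambda_\iota$ has level at least $K-2$, although some filter of finite incremental gain has level $1$.
\end{enumerate}}

\pf If $\mathcal M$ runs forever, the optimal level of $\Sigma_\iota^{1/\Lambda_\iota}$ is at least $K$, since the noise may be zero. If this level were below $K-1$ for every halting input, Theorem 2 would decide halting. This proves (a). A filter with level $\mu$ on $\Sigma_\iota$ and incremental gain at most $\Lambda_\iota$ has level $\mu+1$ on $\Sigma_\iota^{1/\Lambda_\iota}$. So (b) follows from (a) and Theorem 1(iii).\done

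\section{Conclusion}

For the uncertain systems of \cite{AM}, with noise-free sensors and $N_1\ne N_2$ allowed, no terminating design method guarantees an attenuation level within a constant factor of the optimum over causal filters. This is already so for linear plants of fixed dimension that satisfy the original LMIs, and on a finite horizon. When every sensor has its own noise, the optimal level of such linear plants can be computed to any accuracy, although the algorithm given here is not efficient. Whether the noise-free optimum can be approximated when $N_1=N_2$ is not settled here.

\begin{thebibliography}{99}
\bibitem{AM} M. Abbaszadeh and H. J. Marquez. Robust nonlinear $\mathcal L_2$ filtering of uncertain Lipschitz systems via Pareto optimization. arXiv:1403.0093, 2014.
\bibitem{AsM} E. Asarin and O. Maler. Achilles and the Tortoise climbing up the arithmetical hierarchy. \emph{J. Comput. System Sci.}, 57, 1998.
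\bibitem{BN} A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM J. Optim.}, 12, 2002.
\bibitem{BB} R. Bhattacharya and F. Biert\"umpfel. Robust $\mathcal H_\infty$ observer design via Finsler's lemma and IQCs. arXiv:2604.03989, 2026.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.
\bibitem{BTs} V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36:1249--1274, 2000.
\bibitem{dSXW} C. E. de Souza, L. Xie and Y. Wang. $H_\infty$ filtering for a class of uncertain nonlinear systems. \emph{Systems Control Lett.}, 20, 1993.
\bibitem{Du} S. Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7, 1993.
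\bibitem{HU} J. E. Hopcroft and J. D. Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.
\bibitem{Ko} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
\bibitem{MHC} O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.
\bibitem{Mc} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem{NK} K. M. Nagpal and P. P. Khargonekar. Filtering and smoothing in an $H^\infty$ setting. \emph{IEEE Trans. Automat. Control}, 36, 1991.
\bibitem{Pa} M. S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.}, 49, 1970.
\bibitem{Ru} K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. \emph{Elektron. Informationsverarb. Kybernet.}, 21, 1985.
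\bibitem{SK} C. W. Scherer and \.I. E. K\"ose. Robustness with dynamic IQCs: an exact state-space characterization of nominal stability with applications to robust estimation. \emph{Automatica}, 44, 2008.
\bibitem{Ta} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{TB} J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10, 1997.
\bibitem{SW} Uniform stability of continuous-time switched linear systems is undecidable. Preprint, arXiv:2612.44214.
\bibitem{ZB} A. Zemouche and M. Boutayeb. On LMI conditions to design observers for Lipschitz nonlinear systems. \emph{Automatica}, 49, 2013.
\end{thebibliography}

\end{document}
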